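# An exact formula for the minimum energy of high-pass manoeuvres on compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy it costs to ban the low frequencies of a control. The setting is the fully actuated kinematic system $\dot q=qu$ on a compact connected semisimple Lie group with a bi-invariant metric. The Fourier coefficients of $u$ of order below $K$, including the mean, must vanish. We prove that every minimum-energy control is a steady coning motion. We then show that the minimum energy equals the geodesic cost plus the cost of the second-order averaged problem, with no remainder. This identity holds for all targets when $K$ exceeds a constant depending on the group, and for all $K$ near the identity. It holds without either restriction on $\mathrm{SO}(3)$, $\mathrm{SU}(3)$ and $\mathrm{Sp}(d)$. For the discrete-time kinematics on $\mathrm{SO}(3)$, with steps of at most half a turn, we obtain the minimum in closed form for every common frequency set that excludes zero and contains a frequency below Nyquist.

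## I. Introduction

An actuator is often unable, or not permitted, to operate at certain frequencies. An AC-coupled drive, for instance, transmits no slow signals, and the slow flexible modes of a structure may have to be left unexcited. A linear integrator cannot be displaced by a control of zero mean. A system on a non-commutative group can, because oscillations about different axes accumulate into a net rotation. In attitude kinematics this effect is called coning [6]. It is natural to ask what such a manoeuvre costs, and which oscillation is the cheapest.

Frequency constraints were built into the discrete-time Pontryagin maximum principle (PMP) in [2], extended to matrix Lie groups in [1], and to non-smooth systems in [3]. These articles supply necessary conditions. Linear-quadratic problems are analysed in [2], and the problem on $\mathrm{SO}(3)$ in [1] is solved numerically. We know of no earlier global solution on a non-commutative compact group with an arbitrary cut-off frequency.

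Two other lines of work are close. The first is averaging, which replaces the net motion by the area enclosed by the integral of the control [5]. Minimizing energy for a given area is a problem of the kind solved by Brockett [4]. As an approximation, averaging applies only to small amplitudes. The second is the isoholonomic problem [7], whose extremals on homogeneous bundles are products of two one-parameter subgroups. It has been solved on Stiefel bundles [8], [9]. Banning only the mean of the control gives an isoholonomic problem, but banning further harmonics adds a time-dependent multiplier to the PMP.

The main contribution of this article is an exact solution for high-pass constraints. The time-dependent part of the frequency multiplier turns out to vanish, so the PMP can be integrated. Moreover, within the ranges stated in Theorem 1, the averaged problem gives the price of the constraint *exactly*, for manoeuvres of finite size. The use of moment map convexity for the energy of loops goes back to Atiyah and Pressley [10]; we need only a finite-dimensional convexity theorem [12].

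The problem is formulated in §II and the results are stated in §III. They are proved in §IV, and §V evaluates the formula on specific groups.

## II. Problem setup

Let $G$ be a compact connected semisimple matrix Lie group of dimension $n$, with identity $e$. Its Lie algebra $\mathfrak g$ carries an $\mathrm{Ad}$-invariant inner product. For $u\in L^2([0,2\pi];\mathfrak g)$ consider
$$\dot q=qu,\qquad q(0)=e,\tag{1}$$
and put $Q(u):=q(2\pi)$ and $\|u\|^2:=\frac1{2\pi}\int_0^{2\pi}|u|^2dt$. The map $Q$ is smooth and weakly sequentially continuous. We call $\mu\in\mathfrak g$ a *logarithm* of $g$ if $e^{2\pi\mu}=g$. Without constraints, the least value of $\|u\|^2$ needed to reach $g$ is the least value of $|\mu|^2$ over its logarithms.

*Frequency constraints.* Fix an integer $K\ge1$. Let $\mathcal U_K$ be the space of controls whose Fourier coefficients of order $|k|<K$ vanish, and let $P$ be the orthogonal projection onto it. Our problem is
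$$V_K(g):=\inf\{\|u\|^2 : u\in\mathcal U_K,\ Q(u)=g\}.\tag{2}$$

*The averaged problem.* For
$$u(t)=\sum_{k\ge K}\sqrt{2k}\,(X_k\cos kt+Y_k\sin kt)$$
with finitely many terms, the Magnus expansion gives
$$Q(\varepsilon u)=\exp\big(2\pi\varepsilon^2\mathcal A(u)+O(\varepsilon^3)\big),\qquad \mathcal A(u):=\sum_k[X_k,Y_k],\tag{3}$$
uniformly for bounded $\|u\|$. The least energy that produces a given area $\mathcal A(u)=\mu$ is
$$A_K(\mu):=\inf\Big\{\sum_{k\ge K}k\big(|X_k|^2+|Y_k|^2\big):\ \sum_{k\ge K}[X_k,Y_k]=\mu\Big\},\tag{4}$$
the sums being finite. This function is $\mathrm{Ad}$-invariant and positively homogeneous of degree one. We set
$$\Phi_K(\mu):=|\mu|^2+A_K(\mu).$$

**Remark 1.** In (1) the velocity is commanded directly, so this is the kinematic level of the systems in [1]. Torque dynamics and state constraints are not treated here.

We need some notation from Lie theory. Let $|\cdot|_*$ be the norm on $\mathfrak g$ whose unit ball is the convex hull of $\{[X,Y]:|X|,|Y|\le1\}$. Since $\langle H,[X,Y]\rangle=\langle[H,X],Y\rangle$, its dual is the operator norm $\|\mathrm{ad}\,H\|$. Roots $\alpha$ are regarded as vectors in a maximal abelian subalgebra $\mathfrak t$, with $\mathrm{ad}\,H$ having eigenvalues $i\alpha(H)$. The coroots then satisfy $e^{2\pi\alpha^\vee}=e$.

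Put $D:=\{\mu:\|\mathrm{ad}\,\mu\|<1\}$. If $G$ is simply connected, then $\mu\mapsto e^{2\pi\mu}$ maps $D$ diffeomorphically onto an open set, and the elements of that set have no other logarithm in $\overline D$. See [13] for these standard facts.

## III. Main results

**Theorem 1.** *For every $K\ge1$ and every $g\in G$, problem (2) has a solution, and the following hold.*

*(i) Every optimal control is a steady coning motion. That is, for some $c,v\in\mathfrak g$,*
$$u(t)=\mathrm{Ad}(e^{tc})v,\qquad q(t)=e^{t(c+v)}e^{-tc}.$$

*(ii) The optimal cost satisfies*
$$V_K(g)\ \ge\ \min_{e^{2\pi\mu}=g}\big(|\mu|^2+A_K(\mu)\big).\tag{5}$$

*(iii) Equality holds in (5) in each of two cases:*

- *$K\ge K_0$ and $g$ is arbitrary, where $K_0$ depends only on $\mathfrak g$;*
- *$K$ is arbitrary and $g$ lies in a neighbourhood of $e$ that does not depend on $K$.*

*In both cases some optimal control uses only the frequencies $K,\dots,K+2n$. One may take $K_0=1$ if $\mathfrak g$ is $\mathfrak{so}(3)$, $\mathfrak{su}(3)$ or $\mathfrak{sp}(d)$.*

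**Remark 2.** In the cases of (iii), the same formula holds for every set of permitted frequencies whose least element is $K$ and which contains $K,\dots,K+2n$. This covers band-pass constraints.

On $\mathrm{SO}(3)$ we can also solve the discrete-time problem, with the constraint imposed on the discrete Fourier transform (DFT) as in [1]. Write $\hat v\,w:=v\times w$.

**Theorem 2.** *Let $W\subset\{1,\dots,\lfloor N/2\rfloor\}$ have least element $K<N/2$, and put $\omega:=2\pi K/N$. Consider*
$$R_{t+1}=R_t\exp(\hat u_t),\qquad R_0=I,\qquad u_t\in\mathbb R^3,\quad |u_t|\le\pi,\qquad t=0,\dots,N-1,$$
*with the DFT of each component of $u$ supported in $\pm W$ modulo $N$. Every rotation is reachable at time $N$. For a rotation through the angle $\theta\in[0,\pi]$,*
$$\min\sum_{t=0}^{N-1}|u_t|^2=4Na^2,\qquad a:=\arccos\frac{\cos\big(\frac\omega2+\frac\theta{2N}\big)}{\cos\frac\omega2}.\tag{6}$$
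*The minimum is attained by $u_t=2a\,S(\cos\omega t,\sin\omega t,0)^\top$ for a suitable $S\in\mathrm{SO}(3)$.*

## IV. Proof of the main results

The proof has six steps.

- **(S-i)** We record the basic properties of the averaged cost.
- **(S-ii)** We show that the frequency multiplier is constant, and integrate the PMP.
- **(S-iii)** Each extremal is placed in a Hamiltonian manifold, whose convexity yields (5).
- **(S-iv)** A continuation argument shows that the bound is attained, provided that no other logarithm competes.
- **(S-v)** We rule out competing logarithms.
- **(S-vi)** The discrete-time problem is solved by scaling the control.

We drop the subscript $K$ from $A$, $\Phi$ and $V$.

### (S-i): The averaged cost

**Lemma 1.** *The infimum in (4) is attained with $k\le K+n-1$. For all $\mu,\zeta\in\mathfrak g$,*
$$2K|\mu|_*\le A(\mu)\le2(K+n)|\mu|_*,\qquad A(\mu+\zeta)\le A(\mu)+2(K+2n)|\zeta|_*.\tag{7}$$

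*Proof.* Suppose that more than $n$ pairs $(X_k,Y_k)$ are non-zero. Then there is a non-trivial relation $\sum\tau_k[X_k,Y_k]=0$ among them. Multiplying each pair by $\sqrt{1+s\tau_k}$ preserves the area, and the cost is affine in $s$.

Choose the sign of $\tau$ so that the cost does not increase with $s$. Then some $\tau_k$ is negative, and we increase $s$ until a pair vanishes. Repeating this leaves at most $n$ pairs. Moving them to the lowest frequencies does not increase the cost, and the infimum is attained by compactness.

The first inequality follows from $|X|^2+|Y|^2\ge2|[X,Y]|_*$. By Carathéodory's theorem, $\zeta=\sum_{j=1}^n[X_j',Y_j']$ with $|X_j'|=|Y_j'|$ and $\sum|X'_j|^2=|\zeta|_*$. Placing these pairs at the frequencies $K,\dots,K+n-1$ gives the second inequality. Placing them at $K+n,\dots,K+2n-1$, next to a minimizer for $\mu$, gives the third. ∎

Hence $\Phi$ is continuous and coercive, and the minimum in (5) exists.

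### (S-ii): Integration of the PMP

The next lemma is where the high-pass form of the constraint is used. It rests on the positivity that underlies the Kähler structure of loop groups [11].

**Lemma 2.** *Let $u\in\mathcal U_K$ and $\xi\in\mathcal U_K^\perp$. If $\dot\xi+[u,\xi]\in\mathcal U_K$, then $\xi$ is constant.*

*Proof.* Write $\xi=\xi_0+\xi_++\xi_-$, where $\xi_+=\sum_{0<k<K}\xi_ke^{ikt}$ and $\xi_-=\overline{\xi_+}$. Extend the inner product bilinearly and pair the hypothesis with $\xi_-$:
$$0=\int_0^{2\pi}\langle\dot\xi,\xi_-\rangle\,dt+\int_0^{2\pi}\langle u,[\xi_0+\xi_+,\xi_-]\rangle\,dt .$$
All frequencies of the bracket lie strictly between $-K$ and $K$, so the second integral vanishes. The first equals $2\pi i\sum_{0<k<K}k|\xi_k|^2$. Therefore $\xi_+=0$. ∎

The differential of the end-point map is
$$dQ(u)w\cdot Q(u)^{-1}=\int_0^{2\pi}\mathrm{Ad}(q)w\,dt.\tag{8}$$
By the Lagrange multiplier rule, an optimal control admits a non-zero pair $(\eta,\lambda(0))\in\{0,1\}\times\mathfrak g$ such that
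$$\eta u=P\lambda,\qquad\lambda(t):=\mathrm{Ad}(q(t)^{-1})\lambda(0),\qquad\dot\lambda=[\lambda,u].\tag{9}$$
This is the continuous-time counterpart of the PMP of [1], and $\xi:=\lambda-\eta u\in\mathcal U_K^\perp$ is the frequency multiplier. We call $u\in\mathcal U_K$ a *normal extremal* if it satisfies (9) with $\eta=1$.

For any solution of (9) we have $\dot\lambda=[\xi,u]$. This has mean zero, because $\xi$ and $u$ have disjoint spectra. Thus $\lambda$ is periodic, and so is $\eta u=\lambda-\xi$. It follows that
$$\dot\xi+[u,\xi]=-\tfrac d{dt}(\eta u)\in\mathcal U_K .$$
By Lemma 2, $\xi$ is a constant $c$, and $\frac d{dt}(\eta u)=[c,u]$. A normal extremal is therefore a steady coning motion, with $\lambda(0)=c+v$. The formula for $q$ in (i) is checked by differentiation.

It remains to show that every optimal control $u\ne0$ is a normal extremal. Let $\mathfrak h$ be the smallest subalgebra containing almost all values of $u$. It is the orthogonal sum of its centre and $[\mathfrak h,\mathfrak h]$. The central component of $u$ has mean zero, so removing it does not change $Q(u)$. By optimality this component vanishes, and $\mathfrak h$ is semisimple.

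Now apply the multiplier rule in the compact subgroup with Lie algebra $\mathfrak h$. If $\eta=0$, then $c=\lambda(0)$ is a non-zero central element of $\mathfrak h$, which is impossible. So $\eta=1$, and the same $\lambda$ solves (9) in $G$. This proves (i).

### (S-iii): The lower bound

We use the following form of Kirwan's convexity theorem.

**Convexity theorem** [12, Theorem 1.1]. *Let a compact connected Lie group act on a connected symplectic manifold with a proper equivariant moment map. Then the image of the moment map meets a closed Weyl chamber in a convex set.*

**Lemma 3.** *Let $u=\mathrm{Ad}(e^{tc})v$ be a normal extremal with $\lambda(0)=c+v$. Then $Q(u)$ has a logarithm $\nu$ such that $\lambda(0)-\nu$ is conjugate to $c$ and*
$$\|u\|^2=|\nu|^2+2\langle\lambda(0)-\nu,\nu\rangle\ \ge\ \Phi(\nu).\tag{10}$$

*Proof.* Put $z:=e^{2\pi c}$, and let $G'$ be the identity component of its centralizer. Its Lie algebra $\mathfrak g'$ contains $c$. It also contains $v$, because $u$ is periodic.

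On $\mathfrak g'$ the eigenvalues of $\mathrm{ad}\,c$ have the form $ik$ with $k\in\mathbb Z$. Let $\mathfrak m\subset\mathfrak g'$ be the real subspace corresponding to $|k|\ge K$. For $w\in\mathfrak g'$ write $u_w(t):=\mathrm{Ad}(e^{tc})w$. Then $u_w\in\mathcal U_K$ if and only if $w\in\mathfrak m$, and $u_w\in\mathcal U_K^\perp$ if and only if $w\perp\mathfrak m$. In particular $v\in\mathfrak m$ and $c\perp\mathfrak m$.

Let $L$ be the centralizer of $c$ in $G'$. It acts freely on $G'\times\mathfrak m$ by $(p,w)\cdot l=(pl,\mathrm{Ad}(l^{-1})w)$. The one-form
$$\vartheta:=\langle c+w,\,p^{-1}dp\rangle$$
is invariant under this action and under left translations. On left-trivialized tangent vectors,
$$d\vartheta\big((\zeta,y),(\zeta',y')\big)=\langle y-[c+w,\zeta],\zeta'\rangle-\langle y',\zeta\rangle .$$
So $(\zeta,y)$ is in the kernel exactly when $\zeta\perp\mathfrak m$ and $y=[c+w,\zeta]$.

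In that case $\dot u_\zeta+[u_w,u_\zeta]=u_y\in\mathcal U_K$, and Lemma 2 gives $[c,\zeta]=0$. The kernel is therefore precisely the tangent space to the $L$-orbit. Consequently $d\vartheta$ descends to a symplectic form on the connected manifold $G'\times_L\mathfrak m$. The left action of $G'$ has moment map $[p,w]\mapsto\mathrm{Ad}(p)(c+w)$. This map is proper, since $|c+w|^2=|c|^2+|w|^2$.

Choose a closed Weyl chamber of $G'$ containing $c$, and let $c+\sigma$ be the point of it that is $G'$-conjugate to $c+v$. By the convexity theorem, for every $s\in(0,1]$ there are $w_s\in\mathfrak m$ and $p_s\in G'$ with
$$c+w_s=\mathrm{Ad}(p_s)(c+s\sigma),$$
and we may take $w_1=v$. Since $z$ is central in $G'$ and $[c,\sigma]=0$,
$$Q(u_{w_s})=e^{2\pi(c+w_s)}z^{-1}=\exp\big(2\pi s\,\mathrm{Ad}(p_s)\sigma\big),\qquad |w_s|^2=2s\langle c,\sigma\rangle+s^2|\sigma|^2 .$$
At $s=1$ this gives the equality in (10), with $\nu:=\mathrm{Ad}(p_1)\sigma$ and $\lambda(0)-\nu=\mathrm{Ad}(p_1)c$.

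Finally, let $s\to0$ along a sequence for which $w_s/\sqrt s\to w$ and $p_s\to p$. By (3), $\mathcal A(u_w)=\mathrm{Ad}(p)\sigma$. Hence $A(\nu)=A(\sigma)\le|w|^2=2\langle c,\sigma\rangle$, which is the inequality in (10). ∎

If $g$ is reachable, an optimal control exists by weak compactness, and it is a normal extremal by (S-ii). Lemma 3 then proves (5). If $g$ is not reachable, (5) is trivial. We show in (S-v) that this case does not occur.

### (S-iv): Attainment of the bound

In this step $G$ is simply connected. Consider the following condition on $\mu\in D$.

**(H)** For every $s\in(0,1]$, each logarithm $\nu\ne s\mu$ of $e^{2\pi s\mu}$ satisfies $\Phi(\nu)>\Phi(s\mu)$.

**Lemma 4.** *If (H) holds, then $V(e^{2\pi\mu})=\Phi(\mu)$, and some optimal control uses only the frequencies $K,\dots,K+2n$.*

*Proof.* **A uniform gap.** There are $\epsilon>0$ and a closed ball $B\subset D$ centred at $\mu$ such that
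$$\Phi(\nu)>\Phi(sm)+\epsilon\quad\text{whenever } m\in B,\ s\in(0,1],\ e^{2\pi\nu}=e^{2\pi sm},\ \nu\ne sm.\tag{11}$$
Otherwise we find counterexamples with $m_j\to\mu$, $s_j\to s\in[0,1]$ and $\nu_j\to\nu$, where $\Phi(\nu)\le\Phi(s\mu)$. Then $\nu=s\mu$: this follows from (H) if $s>0$, and from $\Phi(\nu)\le0$ if $s=0$. So $\nu_j\in D$ for large $j$, which forces $\nu_j=s_jm_j$, a contradiction.

Shrink $B$ so that $|A(m)-A(\mu)|<\epsilon/2$ on $B$.

**A penalized problem.** Fix $\rho$ so large that $\rho|m-\mu|^2\ge\epsilon$ on $\partial B$. For $s\in(0,1]$ put
$$\Psi(s):=\inf\Big\{\frac{\|u\|^2-|sm|^2}s+\rho|m-\mu|^2:\ u\in\mathcal U_K,\ m\in B,\ Q(u)=e^{2\pi sm}\Big\}.$$
By weak compactness, $\Psi$ is lower semicontinuous, and the infimum is attained when it is finite. Testing with $\sqrt s$ times a minimizer of (4), and using (3), gives
$$\limsup_{s\to0}\Psi(s)\le A(\mu).\tag{12}$$

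Suppose that $\Psi(s)<A(\mu)+\epsilon/2$, and let $(u,m)$ be a minimizer. By (5) and (11), $\|u\|^2\ge\Phi(sm)$. Therefore
$$\rho|m-\mu|^2<\epsilon,\qquad \|u\|^2<\Phi(sm)+\epsilon.\tag{13}$$
In particular $m$ is interior to $B$. Near $u$ we may regard $m$ as a smooth function of the control, and $u$ is then an unconstrained local minimizer in $\mathcal U_K$.

Put $b:=\rho(\mu-m)$ and $E:=\int_0^1\mathrm{Ad}(e^{2\pi\tau sm})\,d\tau$. The operator $E$ is invertible because $sm\in D$. By (8), the variation of $m$ in the direction $w$ is $(2\pi s)^{-1}E^{-1}\int_0^{2\pi}\mathrm{Ad}(q)w\,dt$. Stationarity therefore says that $u$ is a normal extremal with $E^\top\lambda(0)=sm+b$.

By (S-ii), $\lambda$ is periodic, so $\lambda(0)$ is fixed by $\mathrm{Ad}(e^{2\pi sm})$. Since $sm\in D$, it commutes with $m$. Hence $\lambda(0)=sm+b$.

By (11) and (13), the logarithm supplied by Lemma 3 must be $\nu=sm$. Thus $b$ is conjugate to $c$, and
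$$\|u\|^2-|sm|^2=2s\langle b,m\rangle.\tag{14}$$

**Continuation.** For $s'$ near $s$, the pair $(u,sm/s')$ is admissible for $\Psi(s')$. Its value is
$$f(s')=\frac{2s\langle b,m\rangle}{s'}+\rho\Big|\frac{sm}{s'}-\mu\Big|^2 .$$
We have $f'(s)=-2\langle b,m\rangle/s+2\langle b,m\rangle/s=0$, so
$$\Psi(s')\le\Psi(s)+o(|s'-s|).\tag{15}$$

Take $s_0$ with $\Psi(s_0)<A(\mu)+\epsilon/4$, and let $0<\kappa<\epsilon/4$. The set of $s\in[s_0,1]$ with $\Psi(s)\le\Psi(s_0)+\kappa(s-s_0)$ is closed. By (15), its largest element is $1$. Letting $\kappa\to0$ and then $s_0\to0$, we obtain $\Psi(1)\le A(\mu)$ from (12).

Let $(u_\rho,m_\rho)$ be a minimizer for $\Psi(1)$. As $\rho\to\infty$, (13) gives $m_\rho\to\mu$. Also $\|u_\rho\|^2\le|m_\rho|^2+A(\mu)$. A weak limit point of $u_\rho$ reaches $e^{2\pi\mu}$ at cost at most $\Phi(\mu)$, and it is optimal by (5).

**Bandwidth.** By (11), every $m\in B$ satisfies (H), so $V(e^{2\pi m})=\Phi(m)$ on $B$. Hence $m_\rho$ minimizes $A(m)+\rho|m-\mu|^2$ over $B$. Varying $m_\rho$ and using (7) gives $\langle b,\zeta\rangle\le(K+2n)|\zeta|_*$ for all $\zeta$. So
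$$\|\mathrm{ad}\,c\|=\|\mathrm{ad}\,b\|\le K+2n .$$
This bounds the frequencies of $u_\rho$, and therefore those of its limit. ∎

### (S-v): Competing logarithms

**Lemma 5.** *There is $K_0$, depending only on $\mathfrak g$, with the following property. If $K\ge K_0$ and $\nu\notin\overline D$, then $e^{2\pi\nu}$ has a logarithm $\nu'$ with $\Phi(\nu')<\Phi(\nu)$.*

*Proof.* The function $\Phi$ is additive over simple ideals, so we may assume that $\mathfrak g$ is simple. Conjugate $\nu$ into the closed Weyl chamber. If $\alpha$ is the highest root, then $\alpha(\nu)=\|\mathrm{ad}\,\nu\|$. Let $\nu_0:=\nu-\frac12\alpha(\nu)\alpha^\vee$ be the projection of $\nu$ onto $\ker\alpha$. We claim that there is $\delta>0$ with
$$|\nu_0|_*\le(1-\delta)|\nu|_*\quad\text{throughout the closed chamber}.\tag{16}$$

Convexity and Weyl invariance give $|\nu_0|_*\le|\nu|_*$. By compactness, it suffices to exclude equality for $\nu\neq0$.

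Averaging over the maximal torus shows that, on $\mathfrak t$, the norm $|\cdot|_*$ is dual to $H\mapsto\max_\beta\beta(H)$. Its unit ball there is the convex hull of the roots, which is also the convex hull of the long roots.

Suppose that equality holds. Choose $H\in\mathfrak t$ with $\|\mathrm{ad}\,H\|\le1$ and $\langle H,\nu_0\rangle=|\nu_0|_*$. After averaging $H$ with its reflection in $\ker\alpha$, we have $\alpha(H)=0$, and so $\langle H,\nu\rangle=|\nu|_*$. Therefore $\nu=\sum m_\beta\beta$, with $m_\beta>0$, where each $\beta$ is a long root with $\beta(H)=1$.

Any two roots taking the value $1$ at $H$ have a non-negative inner product. Otherwise their sum would be a root taking the value $2$.

Since $\alpha(\nu)>0$, some $\beta$ in the sum has $\langle\beta,\alpha\rangle>0$. The roots $\alpha$ and $\beta$ are long and distinct. Thus $\beta-\alpha$ is a root, it takes the value $1$ at $H$, and $\langle\beta-\alpha,\beta\rangle=|\beta|^2/2$. It follows that
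$$\beta(\nu)-\alpha(\nu)\ge m_\beta|\beta|^2/2>0 .$$
This contradicts $\alpha(\nu)=\|\mathrm{ad}\,\nu\|$, and proves (16).

Choose $K_0$ so that $(K+2n)(1-\delta)\le K$ for all $K\ge K_0$. For $\tau\in[0,1]$, (7) and (16) give
$$A\big((1-\tau)\nu+\tau\nu_0\big)\le A(\nu),\tag{17}$$
because the left side is at most $(1-\tau)A(\nu)+2\tau K|\nu|_*$.

If $\alpha(\nu)>1$, choose $j\in\mathbb Z$ so that $\nu':=\nu-j\alpha^\vee$ satisfies $|\alpha(\nu')|\le1$. This is another logarithm of $e^{2\pi\nu}$, and $|\nu'|<|\nu|$. Up to reflection in $\ker\alpha$, it has the form $(1-\tau)\nu+\tau\nu_0$. By (17), $\Phi(\nu')<\Phi(\nu)$. ∎

We now complete the proof of Theorem 1. Let $\widetilde G$ be the universal cover of $G$. A control that reaches $e^{2\pi\mu}$ in $\widetilde G$ also does so in $G$.

*The case $K\ge K_0$.* By Lemma 5, every minimizing logarithm lies in $\overline D$, both in $G$ and in $\widetilde G$. In $\widetilde G$, a point of $D$ is the only logarithm in $\overline D$ of its exponential. Hence (H) holds there for every $\mu\in D$. Lemma 4 provides a control of cost $\Phi(\mu)$ with frequencies in $[K,K+2n]$. By taking limits, the same holds for $\mu\in\overline D$. Applying this to a minimizer in (5) gives equality.

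*The case of small targets.* If $\mu$ is small, all other logarithms $\nu$ of $e^{2\pi\mu}$ in $G$ are bounded away from $0$. So there is $r>0$ such that $|\mu|\le r$ implies $\mu\in D$, $|\nu|>|\mu|$ and $|\nu|_*>(1+n)|\mu|_*$. By (7), $\Phi(\nu)>\Phi(\mu)$ for every $K$. Thus $\mu$ is the minimizer in (5) and satisfies (H), and Lemma 4 applies.

Finally, $\mathcal U_{K'}\subset\mathcal U_K$ for $K'\ge K$. The first case therefore shows that every target is reachable for every $K$. The assertion about $K_0=1$ is proved in §V. ∎

### (S-vi): The discrete-time problem

**Lemma 6.** *Let $\psi(r):=\sin^2(\sqrt r)/r$, with $\psi(0):=1$. The function $h(r,y):=\psi(r)(r-y^2)$ is concave on $\{y^2\le r\le\pi^2/4\}$.*

*Proof.* We have $h_{yy}=-2\psi<0$. The Hessian determinant is
$$-2\psi\big(2\psi'+\psi''(r-y^2)\big)-4y^2\psi'^2 ,$$
which is affine in $y^2$. It equals $-2\psi\,(r\psi)''$ at $y^2=0$, and $-4\psi'\,(r\psi)'$ at $y^2=r$. On $[0,\pi^2/4]$ the function $\psi$ is decreasing, and $(r\psi)'=\sin(2\sqrt r)/(2\sqrt r)$ is non-negative and decreasing. Both values are therefore non-negative. ∎

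*Proof of Theorem 2.* Let $u\ne0$ be admissible, and define $\bar a\in(0,\pi/2]$ by $\sum|u_t|^2=4N\bar a^2$. For $s\in[0,1]$, let $R_t(s)$ be the trajectory of the control $su$. Let $\Theta(s)\in[0,\pi]$ be the rotation angle of $R_N(s)$. The function $\Theta$ is Lipschitz. At an interior point where $\Theta\in\{0,\pi\}$, its derivative vanishes if it exists.

Fix $s$ with $0<\Theta(s)<\pi$. Let $\mathbf n$ be the oriented axis of $R_N(s)$, and put $\mathbf n_t:=R_t(s)^{-1}\mathbf n$. Then $\mathbf n_N=\mathbf n_0$ and $\mathbf n_{t+1}=\exp(-s\hat u_t)\mathbf n_t$. Differentiating the product gives
$$y:=\frac{\Theta'(s)}{2N}=\frac1{2N}\sum_tu_t\cdot\mathbf n_t=\frac1{2N}\sum_tu_t\cdot\frac{\mathbf n_t+\mathbf n_{t+1}}2 .$$
Every permitted frequency $\phi\in[-\pi,\pi]$ has $|\phi|\ge\omega$, so $|1+e^{i\phi}|\le\cot(\omega/2)\,|1-e^{i\phi}|$. Parseval's identity and the Cauchy–Schwarz inequality give
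$$y^2\le\bar a^2\cot^2\frac\omega2\cdot\frac1N\sum_t\frac{|\mathbf n_{t+1}-\mathbf n_t|^2}4 .$$
The summand equals $h\big(s^2|u_t|^2/4,\ s\,u_t\cdot\mathbf n_t/2\big)$. By Lemma 6 and Jensen's inequality, its mean is at most
$$h(s^2\bar a^2,sy)=\sin^2(s\bar a)\,(1-y^2/\bar a^2).$$
Solving for $y$ yields
$$y\le\frac{\bar a\,\sin(s\bar a)\cos\frac\omega2}{\sqrt{1-\cos^2(s\bar a)\cos^2\frac\omega2}}=\frac d{ds}\arccos\Big(\cos(s\bar a)\cos\frac\omega2\Big).$$
Integrating over $[0,1]$, we get $\frac\omega2+\frac\theta{2N}\le\arccos(\cos\bar a\cos\frac\omega2)$. This says that $\bar a\ge a$.

Conversely, $2K\le N-1$ gives $\frac\omega2+\frac\theta{2N}\le\frac\pi2$, so $2a\le\pi$. Put $Z:=\exp(\omega\hat e_3)$ and $u_t:=2aZ^te_1$. This control uses only the frequency $K$. Since $Z^N=I$, it reaches $(\exp(2a\hat e_1)Z)^N$.

Quaternion multiplication shows that $\exp(2a\hat e_1)Z$ is a rotation through an angle $\chi$ with $\cos\frac\chi2=\cos a\cos\frac\omega2$. Thus $\chi=\omega+\theta/N$, and the $N$-th power is a rotation through $2\pi K+\theta$. Replacing $u_t$ by $Su_t$ conjugates the end-point by $S$, which lets us choose its axis. ∎

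## V. Examples

The only use of $K\ge K_0$ in Lemma 5 is inequality (17). We verify it for all $K$ in the first two examples.

### Symplectic groups and spacecraft attitude

The long roots $\pm\beta_1,\dots,\pm\beta_d$ of $\mathfrak{sp}(d)$ span $\mathfrak t$ and belong to mutually commuting copies of $\mathfrak{su}(2)$. In the $j$-th copy, $\beta_j=[X_j,Y_j]$ for unit vectors $X_j,Y_j$. Hence $\mu=\sum m_j\beta_j$ is a single bracket, and can be produced at frequency $K$ at cost $2K\sum|m_j|=2K|\mu|_*$. By (7), $A_K=2K|\cdot|_*$. This function is convex and Weyl invariant, so (17) holds and $K_0=1$.

For $\mathfrak{so}(3)\cong\mathfrak{sp}(1)$, identified with $\mathbb R^3$, the norm $|\cdot|_*$ is Euclidean. Rescale the horizon to $T$, so that the lowest permitted angular frequency is $\varpi=2\pi K/T$. A slew through $\theta\in[0,\pi]$ then requires exactly
$$\min\int_0^T|u|^2dt=\frac{\theta^2}T+2\varpi\theta .$$
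The first term is the cost of the unconstrained slew. The second is the price of the constraint, and it does not decay as $T\to\infty$ with $\varpi$ fixed.

For the $50^\circ$ slew and the $N=130$ samples used in [1], apply (6) to the commanded angular increments. Banning their mean alone multiplies the kinematic energy by about $15.4$.

### The group SU(3)

Take $\langle X,Y\rangle=-\operatorname{tr}XY$. With $Z_k:=(X_k+iY_k)/\sqrt2$, problem (4) becomes
$$A_K(\mu)=2\min\Big\{\sum k|Z_k|^2:\ \sum[Z_k,Z_k^*]=M\Big\},\qquad M:=i\mu .$$
After possibly changing the sign of $M$, its eigenvalues are $x+y,\,-x,\,-y$ with $x\ge y\ge0$. Then $|\mu|_*=x+y$. In an eigenbasis, the choice $Z_K=\sqrt x\,E_{12}$ and $Z_{K+1}=\sqrt y\,E_{13}$ gives $\sum k|Z_k|^2=K(x+y)+y$.

This choice is optimal. Given any feasible $(Z_k)$, choose an orthonormal basis whose first vector is a top eigenvector of $M$ and in which $(Z_K)_{13}=0$. With $C:=\operatorname{diag}(1,0,-1)$,
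$$x+2y\le\operatorname{tr}CM=\sum_k\sum_{i,j}(C_{ii}-C_{jj})|(Z_k)_{ij}|^2\le|Z_K|^2+2\sum_{k>K}|Z_k|^2 .$$
Adding $K-1$ times the inequality $x+y\le\sum|Z_k|^2$ gives the matching lower bound.

In terms of the eigenvalues $i\mu_j$ of $\mu$, we have found that $A_K(\mu)=2K\max|\mu_j|+2\min|\mu_j|$. Moving the two extreme eigenvalues towards their mean increases neither term. So (17) holds, $K_0=1$, and
$$V_K(g)=\min_{e^{2\pi\mu}=g}\Big(\sum_j\mu_j^2+2K\max_j|\mu_j|+2\min_j|\mu_j|\Big).$$

### Other groups

On $\mathfrak{su}(d)$ we have $|\mu|_*=\frac12\sum|\mu_j|$. Passing from $\nu$ to $\nu_0$ lowers this norm by the smaller of the moduli of the two extreme eigenvalues, which is at least $|\nu|_*/(d-1)$. Hence (16) holds with $\delta=1/(d-1)$, and $K_0=2d^3$ suffices.

For every $G$, Theorem 1 and (7) also give the long-horizon limit. If $T\to\infty$ and $2\pi K/T\to\varpi>0$, then
$$\min\int_0^T|u|^2dt\ \longrightarrow\ 2\varpi\min_{e^{Z}=g}|Z|_* .$$

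We do not know whether $K_0=1$ is valid for every compact semisimple group.
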